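\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\rd{\mathrm{d}}
\def\eps{\varepsilon}

\title{Path-dependent Hamilton--Jacobi equations:\\
Well-posedness beyond Lipschitz continuity in the gradient\\
and the scope of families of compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cauchy problem for path-dependent Hamilton--Jacobi equations with coinvariant derivatives and a continuous Hamiltonian that need not be Lipschitz continuous or convex in the gradient.
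For a Hamiltonian depending only on the gradient, we obtain the following classification.
For bounded uniformly continuous data, there is always a unique bounded viscosity solution.
Comparison holds in the class of all continuous functionals if and only if the Hamiltonian is uniformly continuous.
A solution defined via some family of compact sets of equi-Lipschitz paths exists for all continuous data if and only if the Hamiltonian is Lipschitz continuous.
The existence and uniqueness results are proved for path-dependent Hamiltonians, under a Lipschitz condition in the supremum norm and uniformity conditions in the path.
We also prove existence and uniqueness of bounded solutions for a class of superlinear Hamiltonians that are merely continuous in the path.
Finally, under a local Lipschitz condition in the path, we characterize the compact sets on which the problem is solvable for all data, and we show that a solution does not depend on the family of compact sets used to define it.

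\medskip\noindent
\textit{Keywords:} path-dependent Hamilton--Jacobi equation, coinvariant derivatives, viscosity solution, existence theorem, comparison principle, non-convex Hamiltonian.

\noindent\textit{2020 MSC:} 35R15, 35F21, 35D40, 49L25.
\end{abstract}

\section{Introduction}

Path-dependent Hamilton--Jacobi equations with coinvariant derivatives are the Bellman and Isaacs equations of time-delay systems; see the survey \cite{GL24}.
This paper asks how the Hamiltonian may depend on the gradient variable if the Cauchy problem for such an equation is to be well posed.

In finite dimensions, the theory of viscosity solutions needs neither a Lipschitz condition nor convexity in the gradient \cite{CL83,Ishii84,Ishii87}.
In the path-dependent case, the general first-order existence theory is that of minimax solutions, and it requires a global Lipschitz condition in the gradient \cite{GLP21,BaK24,G26b}.
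Faster growth has been treated for convex Hamiltonians \cite{BK22} and for Isaacs equations under quadratic growth conditions \cite{Kaise22}, where a control problem or a game supplies the solution.

Our starting point is the work of Gomoyunov \cite{G26a}.
He considers viscosity solutions defined, after Soner \cite{Soner88} and Lukoyanov \cite{Luk07}, via a family of compact sets of equi-Lipschitz paths with dense union.
He proves that a fixed family carries at most one solution, with no Lipschitz or growth condition on the Hamiltonian in the gradient.
This suggests that the whole theory might extend beyond Lipschitz Hamiltonians, and it raises three questions.
When does such a solution exist?
Does it depend on the family?
When it does not exist, is the problem well posed in another sense?
Our answers are as follows.

\begin{itemize}
\item
Under the assumptions of \cite[Theorem 3.1]{G26a}, we give a necessary and sufficient condition for the problem on a compact set to be solvable for all continuous data (Theorem \ref{th_local}).
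This condition forces the Hamiltonian to be Lipschitz continuous in the gradient on that set.

\item
Let the Hamiltonian be continuous and satisfy the Lipschitz condition in the path from \cite{G26a} on every compact set.
Then a solution defined via any family is the unique viscosity solution in the usual sense, which involves no compact sets.
So it does not depend on the family (Theorem \ref{th_family}).

\item
For viscosity solutions in the usual sense, we prove existence and uniqueness in three cases (Theorem \ref{th_main}).
The first allows all continuous data and Hamiltonians uniformly continuous in the gradient.
The second allows arbitrary growth in the gradient, for bounded uniformly continuous data.
Both require a Lipschitz condition and some uniformity in the path.
The third concerns bounded continuous data and a class of superlinear Hamiltonians that are only continuous in the path.
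In the last two cases, the solutions are bounded.
Convexity is never assumed.

\item
For Hamiltonians depending only on the gradient, the thresholds are exact (Theorem \ref{th_sharp}).
Uniform continuity is equivalent to comparison among all continuous functionals.
Lipschitz continuity is equivalent to solvability via compact sets for all continuous data.
An example shows that, if neither the Hamiltonian nor the datum is uniformly continuous, even bounded classical solutions can be non-unique (Proposition \ref{pr_example}).
\end{itemize}

The obstacle to doubling variables on the whole path space is that the natural penalty functional is not smooth when the two times differ \cite[Example 4.1]{GP23}.
The penalty of \cite{G26a} overcomes this for equi-Lipschitz paths.
We keep the two times equal instead.
The main tool is an explicit classical solution of an equation with a convex Hamiltonian, built from an auxiliary path that tracks the argument.
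It shows that subsolutions satisfy an optimality inequality along paths of finite action.
This permits doubling at equal times, and it lets an action functional adapted to the Hamiltonian replace the compact sets.
The negative results use a feature of path space that has no finite-dimensional counterpart: the gradient of a solution can be prescribed quite freely along the path.

Section \ref{s_def} contains the definitions.
Section \ref{s_main} states the results and relates them to earlier work.
Section \ref{s_aux} develops the auxiliary constructions, and Section \ref{s_proofs} proves the main results.

\section{Path-dependent Hamilton--Jacobi equation and viscosity solutions}
\label{s_def}

Fix $n\in\mathbb N$, $T>0$, and $h\ge0$.
Let $C:=C([-h,T],\R^n)$ carry the supremum norm $\|\cdot\|_\infty$.
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $B(R)$ for the closed ball of radius $R$ about the origin of $\R^n$, with $B(\infty):=\R^n$.
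For $(t,x)\in[0,T]\times C$, let $x(\cdot\wedge t)$ be the path stopped at $t$, and put
\[
\|x\|_t:=\|x(\cdot\wedge t)\|_\infty,\qquad \varkappa(t,x):=1+\|x\|_t .
\]
A functional $\varphi$ is non-anticipative if $\varphi(t,x)=\varphi(t,x(\cdot\wedge t))$.
Such functionals are the functions on the complete metric space $X$ obtained from $[0,T]\times C$ by identifying points at zero distance
\[
d\bigl((t,x),(\tau,y)\bigr):=|t-\tau|+\|x(\cdot\wedge t)-y(\cdot\wedge\tau)\|_\infty .
\]
Their continuity or semicontinuity on $X$ is the same as on $[0,T]\times C$.
All functionals of $(t,x)$ below are non-anticipative.
We denote by $U(q,\rho)$ the closed ball in $X$ with center $q$ and radius $\rho$.

An \emph{extension} of $(t,x)$ is a path $z\in C$ with $z=x$ on $[-h,t]$.
It is called Lipschitz or absolutely continuous if it has this property on $[t,T]$.
A functional $\psi$ is \emph{$ci$-smooth} if it is continuous and there are continuous mappings $\partial_t\psi$ and $\nabla\psi$ on $\{t<T\}$ such that
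\[
\psi(t+\delta,z)-\psi(t,x)=\partial_t\psi(t,x)\,\delta+\langle\nabla\psi(t,x),z(t+\delta)-x(t)\rangle+o(\delta),\qquad\delta\to0^+,
\]
for every $(t,x)$ with $t<T$ and every Lipschitz extension $z$.
In this case
\begin{equation}\label{chain}
\psi(\tau,z)-\psi(t,z)=\int_t^\tau\bigl(\partial_t\psi(\xi,z)+\langle\nabla\psi(\xi,z),\dot z(\xi)\rangle\bigr)\,\rd\xi,\qquad t\le\tau<T,
\end{equation}
if $z$ is Lipschitz on $[t,\tau]$; see \cite[Proposition 1]{GL24}.
Truncating $\dot z$ and passing to the limit gives \eqref{chain} for absolutely continuous $z$.

We consider the Cauchy problem
\begin{align}
&\mathcal F[\varphi](t,x):=\partial_t\varphi(t,x)+H\bigl(t,x,\nabla\varphi(t,x)\bigr)=0,\qquad t<T,\label{HJ}\\
&\varphi(T,x)=\sigma(x).\label{BC}
\end{align}
A \emph{classical solution} is a $ci$-smooth functional satisfying \eqref{HJ}.

Call a set $D\subset C$ \emph{admissible} if it is non-empty, compact, closed under stopping at times $t\in[0,T]$, and its elements have a common Lipschitz constant on $[0,T]$.
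Let $L_D$ be the least such constant.
Put $X_D:=\{(t,x)\in X: x(\cdot\wedge t)\in D\}$, and let $D(t,x)$ be the set of extensions of $(t,x)$ that belong to $D$.
The first definition below is the one used in \cite{G26a}, except that we allow sub- and supersolutions to be semicontinuous.

\begin{definition}\label{def_D}
Let $D$ be admissible.
An upper (lower) semicontinuous $\varphi\colon X_D\to\R$ is a \emph{$D$-subsolution} (\emph{$D$-supersolution}) if $\mathcal F[\psi](t,x)\ge0$ ($\le0$) whenever $\psi$ is $ci$-smooth and $\varphi-\psi$ attains its maximum (minimum) over $X_D$ at a point $(t,x)$ with $t<T$.
A \emph{$D$-solution} is both.
Let $\{D_p\}_{p\in P}$ be a family of admissible sets whose union is dense in $C$.
A continuous $\varphi\colon X\to\R$ is a \emph{$\{D_p\}$-solution} if its restriction to each $X_{D_p}$ is a $D_p$-solution.
\end{definition}

\begin{definition}\label{def_V}
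An upper (lower) semicontinuous $\varphi\colon X\to\R$ is a \emph{viscosity subsolution} (\emph{supersolution}) if $\mathcal F[\psi](t,x)\ge0$ ($\le0$) whenever $\psi$ is $ci$-smooth and $\varphi-\psi$ has a local maximum (minimum) in $X$ at a point $(t,x)$ with $t<T$.
A \emph{viscosity solution} is both; in particular, it is continuous.
\end{definition}

Classical solutions are viscosity solutions; see \eqref{consistency} below.

\section{Main results}
\label{s_main}

The Lipschitz condition in the path used in \cite{G26a} is
\begin{equation}\label{Lip}
|H(t,x,s)-H(t,y,s)|\le L(1+|s|)\|x-y\|_t\qquad\forall t\in[0,T],\ s\in\R^n .
\end{equation}

\subsection{Local results}

\begin{theorem}\label{th_local}
Let $D$ be admissible.
Let $H$ be continuous on $[0,T]\times D\times\R^n$ and satisfy \eqref{Lip} for some $L$ and all $x,y\in D$.
Then the following statements are equivalent.
\begin{itemize}
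\item[\rm(i)] For every continuous $\sigma\colon D\to\R$, there is a $D$-solution satisfying \eqref{BC} on $D$.
\item[\rm(ii)] For all $(t,x)\in[0,T)\times D$ and $s,r\in\R^n$,
\begin{equation}\label{tangent}
H(t,x,s)-H(t,x,r)\le\liminf_{\delta\to0^+}\ \max_{z\in D(t,x)}\frac{\langle s-r,z(t+\delta)-x(t)\rangle}{\delta}.
\end{equation}
\end{itemize}
In particular, {\rm(i)} implies that $|H(t,x,s)-H(t,x,r)|\le L_D|s-r|$ for all $(t,x)\in[0,T]\times D$.
\end{theorem}

The solution in (i) is unique by \cite[Theorem 3.1]{G26a}.

\subsection{Global results}

We use the following assumptions, in which $R\in(0,\infty]$.
\begin{itemize}
\item[$(A.1)$] The mapping $H\colon X\times\R^n\to\R$ is continuous.
\item[$(A.2)$] For every compact $D\subset C$, there is $L$ such that \eqref{Lip} holds for all $x,y\in D$.
\item[$(A.3)_R$] For every $\eps>0$, there is $K>0$ such that
\[
|H(t,x,s)-H(t,x,r)|\le\eps+K\varkappa(t,x)|s-r|\qquad\forall (t,x)\in X,\ s,r\in B(R).
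\]
\item[$(A.4)$] The mapping $H$ is continuously differentiable in $s$, and there are $m>1$ and $c>0$ such that, on $X\times\R^n$,
\[
|H(t,x,0)|\le c,\qquad|\nabla_sH|\le c\bigl(\varkappa(t,x)+|s|^{m-1}\bigr),\qquad\langle\nabla_sH,s\rangle-H\ge c^{-1}|s|^m-c .
\]
Moreover, the functionals $H(\cdot,\cdot,s)/(1+|s|^m)$, $s\in\R^n$, are equicontinuous at every point of $X$.
\end{itemize}
Assumption $(A.3)_R$ is uniform continuity in $s\in B(R)$, with the usual allowance for linear growth in the path.

\begin{theorem}\label{th_family}
Let $(A.1)$ and $(A.2)$ hold.
Suppose that $\varphi$ is a $\{D_p\}$-solution of \eqref{HJ}, \eqref{BC} for some family $\{D_p\}_{p\in P}$.
Then $\varphi$ is a viscosity solution of this problem, and there is no other viscosity solution.
In particular, solutions defined via different families coincide.
\end{theorem}

\begin{theorem}\label{th_main}
Let $(A.1)$ and one of the following hold.
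\begin{itemize}
\item[\rm(i)] $H$ satisfies $(A.2)$ and $(A.3)_\infty$, and $\sigma$ is continuous.
\item[\rm(ii)] $H$ satisfies \eqref{Lip} with one $L$ for all $x,y\in C$, and $(A.3)_R$ for every finite $R$. The functional $H(\cdot,\cdot,0)$ is bounded, and $\sigma$ is bounded and uniformly continuous.
\item[\rm(iii)] $H(t,x,s)$ or $-H(t,x,-s)$ satisfies $(A.4)$, and $\sigma$ is bounded and continuous.
\end{itemize}
Let $\mathcal K$ be the class of all real-valued functionals in case {\rm(i)} and the class of bounded functionals in cases {\rm(ii)} and {\rm(iii)}.
Then $u\le v$ for every viscosity subsolution $u\in\mathcal K$ and supersolution $v\in\mathcal K$ with $u(T,\cdot)\le\sigma\le v(T,\cdot)$.
Problem \eqref{HJ}, \eqref{BC} has exactly one viscosity solution in $\mathcal K$.
\end{theorem}

\begin{theorem}\label{th_sharp}
Let $H=H(s)$ be a continuous function on $\R^n$.
\begin{itemize}
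\item[\rm(i)] For every bounded uniformly continuous $\sigma$, problem \eqref{HJ}, \eqref{BC} has a unique bounded viscosity solution.
\item[\rm(ii)] If $H$ is uniformly continuous, then the problem has a unique viscosity solution for every continuous $\sigma$, and continuous sub- and supersolutions with $u(T,\cdot)\le v(T,\cdot)$ satisfy $u\le v$.
Otherwise, there are classical solutions $\varphi_1,\varphi_2$ with
\[
\varphi_1(T,x)\le\varphi_2(T,x),\qquad\varphi_1(0,x)>\varphi_2(0,x)\qquad\forall x\in C .
\]
\item[\rm(iii)] If $H$ is Lipschitz continuous, then there is a family for which a $\{D_p\}$-solution exists for every continuous $\sigma$.
Otherwise, there is a bounded uniformly continuous $\sigma$ for which the problem has no $D$-solution on any admissible $D$.
If $|H(s)|/(1+|s|)$ is unbounded, this is so for every $\sigma$.
\end{itemize}
\end{theorem}

Uniform continuity of $\sigma$ cannot be omitted in Theorem \ref{th_main}(ii) or Theorem \ref{th_sharp}(i).

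\begin{proposition}\label{pr_example}
For $n=2$ and $H(s)=\sqrt{|s_1s_2|}$, there are two bounded classical solutions that coincide at $t=T$ and differ at every point with $t<T$.
\end{proposition}

\subsection{Remarks}

\begin{remark}
The uniqueness theorems of \cite{G26a} dispense with Lipschitz continuity in $s$; see \cite[Remark 3.1]{G26a}.
Theorems \ref{th_local} and \ref{th_sharp}(iii) show that this condition returns as soon as solutions are required to exist for all data.
For $H(s)=|s|^2$, there are no $D$-solutions at all.
These statements concern Definition \ref{def_D}.
We make no such claim for the variants described in \cite[Remarks 3.2 and 3.4]{G26a}, which restrict the test gradients or the test points.
\end{remark}

\begin{remark}
With $\eps=0$ in $(A.3)_\infty$, case (i) of Theorem \ref{th_main} becomes the setting in which the minimax solution exists and is unique \cite{GLP21}.
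Thus the positive part of Theorem \ref{th_sharp}(iii) is known \cite{Luk07,GL24}.
First-order viscosity solutions without compact sets are studied in \cite{GP23}, under the same Lipschitz condition in $s$ and with semicontinuity in an integral metric.
For second-order equations, see \cite{CR22,Zhou23,TZ24}.
The finite-dimensional prototypes of cases (i) and (ii) are in \cite{Ishii84,CL83}.
The rescaling of a subsolution used in case (iii) is also classical; see \cite{Barles94}.
\end{remark}

\begin{remark}
Case (ii) covers $H=H_0(t,s)+\langle f(t,x),s\rangle+g(t,x)$ with an arbitrary continuous $H_0$, such as $e^{s_1}-s_2^4$.
Here $f$ and $g$ are continuous and uniformly Lipschitz in $x$, and $g$ is bounded.
Case (iii) covers
\[
H=\pm a(t,x,s/|s|)\,|s|^m+\langle f(t,x),s\rangle+g(t,x),\qquad m>1 .
\]
Here $a$, $f$, $g$ are continuous, $|f|/\varkappa$ and $g$ are bounded, $a$ lies between two positive constants, and $a$ has a bounded continuous derivative in its last argument.
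Since no Lipschitz condition in $x$ is needed, the coefficients may contain state-dependent delays.
\end{remark}

\begin{remark}
Necessity of uniform continuity is proved only for $H=H(s)$, and for comparison rather than for uniqueness.
It is a path-dependent effect.
In $\R^n$, for a smooth convex $H(s)$, any two $C^2$ solutions that are ordered at time $T$ remain ordered, as one sees along a straight characteristic.
By Theorem \ref{th_sharp}(ii), classical solutions in path space need not remain ordered even for $H(s)=|s|^2$.
\end{remark}

\section{Auxiliary functionals}
\label{s_aux}

We use the following version of a functional introduced by Zhou \cite{Zhou20}:
\[
V(t,x):=\|x\|_t^2+\frac{|x(t)|^4}{\|x\|_t^2},\qquad Q(t,x):=\frac{4|x(t)|^2x(t)}{\|x\|_t^2},
\]
both being zero if $\|x\|_t=0$.
It is known \cite{Zhou20,GLP21} that $V=(\|x\|_t^2-|x(t)|^2)^2/\|x\|_t^2+2|x(t)|^2$ is $ci$-smooth, with $\partial_tV=0$ and $\nabla V=Q$.
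Clearly, $V\ge\|x\|_t^2$ and $|Q|\le4\|x\|_t$.
Moreover, $Q$ is Lipschitz in $x$ with respect to $\|\cdot\|_t$, because $(a,m)\mapsto|a|^2a/m^2$ has bounded derivatives on the convex cone $\{|a|\le m\}$.

\subsection{Bump functionals and a variational principle}

\begin{lemma}\label{l_bump}
There is $c_0>0$ with the following property.
For every $q=(t_0,x_0)\in X$ and $\rho>0$, there is a $ci$-smooth $b\colon X\to[0,1]$ such that $b(q)=1$, $b=0$ at distance at least $\rho$ from $q$, and $|\partial_tb|+|\nabla b|\le c_0/\rho$.
If $t_0<T$, both derivatives vanish at $q$.
\end{lemma}

\begin{proof}
Put $r:=\rho/10$ and $\ell(t,x):=(|t-t_0|^2+|x(t)-x_0(t_0)|^2)^{1/2}$.
Fix a smooth $\theta\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.
Let $\tau$ be the largest $t\in[0,t_0]$ with $\ell(t,x_0)=3r$, and let $\tau:=0$ if there is none.
Set $b:=0$ for $t<\tau$ and
\[
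b(t,x):=\theta\Bigl(\frac{\ell(t,x)}r\Bigr)\,\theta\Bigl(\frac{\|x-x_0\|_\tau}r\Bigr)\,
\theta\Bigl(\frac1{6r}\max_{\xi\in[\tau,t]}|x(\xi)-x_0(t_0)|\Bigr),\qquad t\ge\tau .
\]
Since $|x_0(\xi)-x_0(t_0)|\le3r$ on $[\tau,t_0]$, we have $b(q)=1$, and $b(t,x)\ne0$ implies $d((t,x),q)<10r$.

If $\tau>0$, then every $x$ satisfies $\|x-x_0\|_\tau>r$ or $\ell(\tau,x)\ge2r$.
So $b$ vanishes near $(\tau,x)$, and $b$ is continuous.

At a point with $t\ge\tau$ and $\ell(t,x)\le r$, the last two factors stay constant for a short time along every extension.
Where $\ell>r$, the first factor vanishes locally.
Hence the derivatives of $b$ are those of the first factor multiplied by the other two factors.
The remaining assertions follow.
\end{proof}

By \eqref{chain}, a series of $ci$-smooth functionals is $ci$-smooth if it converges uniformly together with the series of derivatives.
Given $q=(t,x)$ with $t<T$, take bumps $b_k$ centered at $q$ of radii $2^{-k}$, and put
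\[
\gamma_q:=\sum_{k\ge1}4^{-k}(1-b_k).
\]
Then $\gamma_q\ge0$ is $ci$-smooth, vanishes at $q$ with its derivatives, and is bounded away from zero outside each neighborhood of $q$.

The next lemma follows the bump method of \cite{DGZ93}.
Principles of Borwein--Preiss type on path space are used in \cite{CR22,Zhou23,GP23}.

\begin{lemma}\label{l_var}
Let $f\colon X\to[-\infty,\infty)$ be upper semicontinuous, bounded above, and not identically $-\infty$.
For every $\eps>0$, there is a $ci$-smooth $g$ with $0\le g\le\eps$ and $|\partial_tg|+|\nabla g|\le\eps$ such that $f+g$ attains its maximum.
At a maximum point, $f\ge\sup f-\eps$.
\end{lemma}

\begin{proof}
Put $c_k:=4^{-k}\eps/(1+c_0)$ for $k\ge1$, and $f_1:=f$.
Given $f_k$, choose $q_k$ with $f_k(q_k)>\sup f_k-c_k/3$.
Let $b_k$ be the bump of radius $2^{-k}$ at $q_k$, and put $f_{k+1}:=f_k+c_kb_k$.
The functional $g:=\sum_{k\ge1}c_kb_k$ satisfies the required bounds.
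We have $\sup(f+g)>\sup f_k+2c_k/3$, while $f+g\le\sup f_k+c_k/3$ outside $U(q_k,2^{-k})$.
So every maximizing sequence is a Cauchy sequence, and its limit is a maximum point.
\end{proof}

\subsection{A maximum principle}

Call a Hamiltonian \emph{tame} if it satisfies $(A.1)$ and every point of $X$ has a neighborhood $U$ such that $H$ is bounded on $U\times B(R)$ for all finite $R$.
Given $(A.1)$, this clearly follows from $(A.4)$.
It also follows from $(A.2)$.
Indeed, let $q=(t,x)$ with $x$ stopped at $t$.
There is $k$ such that $|H(\tau,y,s)-H(\tau,x,s)|\le k(1+|s|)$ for all $(\tau,y)\in U(q,1/k)$ and all $s$.
Otherwise, the violating stopped paths and $x$ would form a compact set on which \eqref{Lip} fails.
All Hamiltonians in this section are assumed to be tame.

From now on, a \emph{subsolution} may take the value $-\infty$ and a \emph{supersolution} the value $+\infty$.
Definition \ref{def_V} is then applied at the points where the value is finite.
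We use three observations.
\begin{itemize}
\item A functional $v$ is a supersolution for $H$ if and only if $-v$ is a subsolution for $-H(t,x,-s)$. We refer to this as symmetry.
\item A test functional need only be $ci$-smooth on an open time interval containing the test time, since it can be multiplied by a cutoff in $t$.
\item A functional on $X_D$ is a $D$-subsolution if and only if its extension by $-\infty$ is a subsolution. Indeed, $X_D$ is compact, so a local maximum at $q$ becomes global after a large multiple of $\gamma_q$ is added to $\psi$.
\end{itemize}
Upper and lower semicontinuous envelopes are denoted by $w^*$ and $w_*$.

\begin{lemma}\label{l_basic}
{\rm(i)} If $u_i$, $i\in I$, are subsolutions and $w:=(\sup_iu_i)^*<\infty$, then $w$ is a subsolution.

{\rm(ii)} Let $u$ be a subsolution, and let $q=(t,x)$ satisfy $t<T$ and $u(q)>-\infty$.
Then $u(q)$ is the upper limit of $u(\tau,y)$ as $(\tau,y)\to q$ with $\tau>t$.
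\end{lemma}

\begin{proof}
(i) Let $w-\psi$ attain a finite maximum over $U=U(q,\rho)\subset\{t<T\}$ at $q$.
Choose $i_k$ and $q_k\to q$ with $u_{i_k}(q_k)\to w(q)$.
Apply Lemma \ref{l_var} with $\eps=1/k$ to $u_{i_k}-\psi-\gamma_q$ on $U$, extended by $-\infty$.
The resulting points $\hat q_k$ satisfy $\gamma_q(\hat q_k)\to0$, so $\hat q_k\to q$.
Hence $\mathcal F[\psi+\gamma_q-g_k](\hat q_k)\ge0$ for large $k$, and $\mathcal F[\psi](q)\ge0$ in the limit.

(ii) Otherwise, there are $\eta>0$ and a ball $U=U(q,\rho)$ such that $u\le u(q)+\eta$ on $U$ and $u\le u(q)-3\eta$ on $U\cap\{\tau>t\}$.
We may assume that $H$ is bounded on each $U\times B(R)$.
Let $b$ be the bump of radius $\rho$ at $q$, and let $M>0$.
Consider $f:=u+3\eta b+M(\tau-t)$ on $U\cap\{\tau\le t+\eta/M\}$.
We have $f(q)=u(q)+3\eta$, whereas $f\le u(q)+\eta$ at points with $\tau>t$ or at distance $\rho$ from $q$.
Lemma \ref{l_var} with $\eps=\eta$ therefore gives a local maximum of $f+g$ in $X$, at a time $\tau\le t$.
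The subsolution inequality there gives $M\le c$ with $c$ independent of $M$, which is impossible.
\end{proof}

\begin{lemma}\label{l_MP}
Let $u$ be a subsolution, let $0\le t_0<t_1\le T$, and let $O$ be a relatively open subset of $Y:=\{t_0\le t\le t_1\}\subset X$.
Let $\psi$ be continuous on $Y$ and $ci$-smooth for $t_0<t<t_1$, with $u-\psi$ bounded above on $\overline O$.
Suppose that, for some $\eta>0$,
\[
\partial_t\psi+H(t,x,\nabla\psi+e)\le-\eta\qquad\forall e\in B(\eta)
\]
at all points of $O$ with $t_0<t<t_1$ and $u>-\infty$.
Then the supremum of $u-\psi$ over $\overline O$ equals its supremum over
$\Gamma:=(\overline O\setminus O)\cup(\overline O\cap\{t=t_1\})$.
\end{lemma}

\begin{proof}
Suppose that $(u-\psi)(q)>a>\sup_\Gamma(u-\psi)$ for some $q=(t',x')\in\overline O$ and $a\in\R$.
By Lemma \ref{l_basic}(ii), we may assume $t'>t_0$.
Put $\theta(t):=A(t'-t)_+^2$, with $A>0$ so large that $f:=u-\psi-\theta<a$ on $\overline O\cap\{t=t_0\}$.
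Apply Lemma \ref{l_var} to $f$ on $\overline O$, with $\eps<\min\{\eta,f(q)-a\}$.
The maximum point lies in $O\cap\{t_0<t<t_1\}$.
Since $\theta'\le0$, at this point $0\le\mathcal F[\psi+\theta-g]\le-\eta+\eps<0$, a contradiction.
\end{proof}

\subsection{An optimality inequality}

For a convex $G\colon\R^n\to\R$, let $G^*(v):=\sup_s(\langle s,v\rangle-G(s))$.
Then
\begin{equation}\label{superlinear}
G^*(v)\ge R|v|-C_R\qquad\forall R>0,\qquad\text{where } C_R:=\max_{B(R)}|G| .
\end{equation}
The next proposition is the main tool.
The auxiliary path in its proof plays the role of a guide in the sense of Krasovskii and Subbotin \cite{KS88}.

\begin{proposition}\label{p_guide}
Let $u$ be a subsolution, and let $q=(t,x)$ satisfy $t<T$ and $u(q)>-\infty$.
Let $G\in C^2(\R^n)$ be convex and let $\rho\in(0,1]$.
Suppose that $u$ is bounded above on $U:=U(q,\rho)$ and that $H(\tau,y,s)\le G(s)$ on $U\times\R^n$.
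Then, for every sufficiently small $\delta>0$, there is an absolutely continuous extension $z$ of $q$ such that $(\xi,z)\in U$ for $\xi\in[t,t+\delta]$ and
\[
u(t+\delta,z)-u(t,x)\ge\int_t^{t+\delta}G^*(\dot z(\xi))\,\rd\xi .
\]
\end{proposition}

\begin{proof}
Assume that $x$ is stopped at $t$, and put $A:=\sup_Uu-u(q)+2$ and $R:=3A/\rho$.
Fix $\delta>0$ with $\delta\le\rho/3$, $t+\delta<T$, and $(C_R+1)\delta\le1$.
Let $k\ge9A/\rho^2$.

\textit{Step 1.}
Let $\pi$ be the projection onto $B(4)$.
For $z\in C$, define $y=y_z\in C$ by
\[
y=x\ \text{ on }[-h,t],\qquad\dot y(\xi)=\nabla G\bigl(k\,\pi(Q(\xi,z-y))\bigr)\ \text{ on }[t,T].
\]
The right-hand side is bounded, continuous, and Lipschitz in $z-y$ with respect to $\|\cdot\|_\xi$.
So $y_z$ exists, is unique, is $C^1$ on $[t,T]$, and depends on $z$ continuously and non-anticipatively.
For $\tau\ge t$, put
\[
\psi(\tau,z):=\int_t^\tau G^*(\dot y_z(\xi))\,\rd\xi+kV(\tau,z-y_z)-\frac{\tau-t}k .
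\]
The integrand is continuous in $(\xi,z)$, since $G^*(\nabla G(p))=\langle p,\nabla G(p)\rangle-G(p)$.
If $z'$ is a Lipschitz extension of $(\tau,z)$, then $z'-y_{z'}$ is a Lipschitz extension of $(\tau,z-y_z)$.
Hence $\psi$ is $ci$-smooth for $\tau>t$, with
\[
\nabla\psi=p:=kQ(\tau,z-y_z),\qquad\partial_t\psi=G^*(\dot y_z(\tau))-\langle p,\dot y_z(\tau)\rangle-1/k .
\]

\textit{Step 2.}
Let
\[
O:=\{(\tau,z): t\le\tau\le t+\delta,\ \|z-y_z\|_\tau<\rho/3,\ \|y_z-x\|_\tau<\rho/3\}.
\]
Then $q\in O$, $\psi(q)=0$, and $\overline O\subset U$.
On $O$ we have $|p|\le4k$ and $\dot y_z(\tau)=\nabla G(p)$, so that
\[
\partial_t\psi+G(\nabla\psi)=-1/k .
\]
Since $G$ is uniformly continuous on bounded sets, the differential inequality of Lemma \ref{l_MP} holds.
By \eqref{superlinear},
\[
\psi(\tau,z)\ge R\|y_z-x\|_\tau+k\|z-y_z\|_\tau^2-1\qquad\text{on }\overline O .
\]
Thus $u-\psi$ is bounded above on $\overline O$, and $u-\psi\le u(q)-1$ on $\overline O\setminus O$.
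Lemma \ref{l_MP} now gives $z_k$ with $(t+\delta,z_k)\in\overline O$ such that, for $y_k:=y_{z_k}$,
\[
u(q)\le u(t+\delta,z_k)-\int_t^{t+\delta}G^*(\dot y_k)\,\rd\xi-k\|z_k-y_k\|_{t+\delta}^2+\frac{1+\delta}k .
\]

\textit{Step 3.}
These integrals are bounded uniformly in $k$, and $\|z_k-y_k\|_{t+\delta}\to0$.
By \eqref{superlinear}, the derivatives $\dot y_k$ are uniformly integrable on $[t,t+\delta]$.
Along a subsequence, $y_k\to z$ uniformly on $[-h,t+\delta]$ and $\dot y_k\to\dot z$ weakly in $L^1$.
Continue $z$ as a constant after $t+\delta$.
The claim follows from weak lower semicontinuity of the convex integral and upper semicontinuity of $u$.
\end{proof}

\subsection{Doubling at equal times and action functionals}

By a \emph{Young function} we mean a convex radial $\Theta\in C^2(\R^n)$ with $\Theta(0)=0$.
Its conjugate is convex, radial, and non-negative, with $\Theta^*(0)=0$.
If $\omega\colon[0,\infty)\to[0,\infty)$ is locally bounded and vanishes near $0$, then $\omega(|r|)\le\Theta(r)$ for some Young function $\Theta$.
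If $\omega$ grows at most linearly, $\Theta$ can be chosen to grow at most linearly.

We need one consequence of \eqref{chain}.
Let $\psi$ be $ci$-smooth, let $q=(t,x)$ with $t<T$, and let $\eps>0$.
Let $\Lambda\colon\R^n\to[0,\infty]$ be a Borel function with $|v|\le c(1+\Lambda(v))$ for some $c$.
By continuity of the derivatives of $\psi$,
\begin{equation}\label{expansion}
\psi(t+\delta,z)-\psi(q)\le\delta\bigl(\partial_t\psi(q)+\eps\bigr)+\langle\nabla\psi(q),z(t+\delta)-x(t)\rangle+\int_t^{t+\delta}\Lambda(\dot z)\,\rd\xi
\end{equation}
for every absolutely continuous extension $z$ such that $(\xi,z)$, $\xi\in[t,t+\delta]$, stays in a sufficiently small ball about $q$.

\begin{proposition}\label{p_sum}
Let $u_i$ be a subsolution for $H_i$, $i=1,2$.
Then $u_1(t,x_1)+u_2(t,x_2)$, as a functional of the $\R^{2n}$-valued path $(x_1,x_2)$, is a subsolution for $H_1(t,x_1,s_1)+H_2(t,x_2,s_2)$.
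\end{proposition}

\begin{proof}
Let $u_1+u_2-\psi$ have a finite local maximum at $q=(t,x_1,x_2)$, $t<T$.
Write $\nabla\psi(q)=(p_1,p_2)$ and $h_i:=H_i(t,x_i,p_i)$, and fix $\eps>0$.
Since $H_i$ is tame, there is a Young function $\Theta$ such that, near $(t,x_i)$,
\[
H_i(\cdot,\cdot,s)\le G_i(s):=h_i+\eps+\Theta(s-p_i)\qquad\forall s\in\R^n .
\]
We have $G_i^*(v)=\langle p_i,v\rangle-h_i-\eps+\Theta^*(v)$.
Proposition \ref{p_guide} gives a common $\delta>0$ and extensions $z_i$, staying in balls as small as we wish, with
\[
u_i(t+\delta,z_i)-u_i(t,x_i)\ge\langle p_i,z_i(t+\delta)-x_i(t)\rangle-\delta(h_i+\eps)+\int_t^{t+\delta}\Theta^*(\dot z_i)\,\rd\xi .
\]
In particular, the integrals are finite.
The sum of the left-hand sides does not exceed the increment of $\psi$.
By \eqref{expansion} with $\Lambda(v_1,v_2)=\Theta^*(v_1)+\Theta^*(v_2)$, we get $\partial_t\psi(q)+h_1+h_2\ge-3\eps$.
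\end{proof}

Fix $q_0=(t_0,x_0)\in X$ and a Young function $\Theta$.
If $t\ge t_0$ and $x(\cdot\wedge t)$ is an absolutely continuous extension of $q_0$, put
\[
\mathcal A(t,x):=\int_{t_0}^t\Theta^*\Bigl(\frac{\dot x(\xi)}{4\varkappa(\xi,x)}\Bigr)\rd\xi .
\]
Otherwise, put $\mathcal A(t,x):=+\infty$.
Thus $\mathcal A\ge0$ and $\mathcal A(q_0)=0$.

\begin{proposition}\label{p_action}
The sets $\{\mathcal A\le c\}$, $c\in\R$, are compact.
If $\Theta$ grows at most linearly, then $\{\mathcal A<\infty\}$ is relatively compact.
If $u$ is a subsolution for $H$ and
\begin{equation}\label{majorant}
H(t,x,s+r)\le\widetilde H(t,x,s)+\Theta(\varkappa(t,x)r)\qquad\forall(t,x)\in X,\ s,r\in\R^n,
\end{equation}
then $u-\mathcal A$ is a subsolution for $\widetilde H$.
\end{proposition}

\begin{proof}
Let $\mathcal A(t_k,x_k)\le c$, with $x_k$ stopped at $t_k$.
By \eqref{superlinear}, the functions $f_k:=\dot x_k/(4\varkappa(\cdot,x_k))$ are uniformly integrable on $[t_0,T]$.
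By Gronwall's inequality, the $x_k$ are uniformly bounded, and hence equicontinuous.
Along a subsequence, $t_k\to t$, $x_k\to x$ uniformly, and $f_k\to f$ weakly in $L^1$.
Then $\dot x=4\varkappa(\cdot,x)f$, and $\mathcal A(t,x)\le c$ by convexity.
If $\Theta$ grows at most linearly, then $\Theta^*=\infty$ outside a ball, so the same compactness argument applies to $\{\mathcal A<\infty\}$.

In particular, $\tilde u:=u-\mathcal A$ is upper semicontinuous.
Let $\tilde u-\psi$ have a finite local maximum at $q=(t,x)$, $t<T$.
Put $p:=\nabla\psi(q)$, $a:=\varkappa(q)$, and $\tilde h:=\widetilde H(t,x,p)$, and fix $\eps>0$.
By \eqref{majorant}, near $q$ we have
\[
H(\cdot,\cdot,s)\le G(s):=\tilde h+\eps+\Theta(2a(s-p)).
\]
With $\Lambda(v):=\Theta^*(v/(4a))$, convexity gives
\[
G^*(v)=\langle p,v\rangle-\tilde h-\eps+\Theta^*(v/(2a))\ge\langle p,v\rangle-\tilde h-\eps+2\Lambda(v).
\]
Take $z$ from Proposition \ref{p_guide}, applied in a small ball.
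Since $\varkappa(\xi,z)\ge a$ for $\xi\ge t$, the increment of $\mathcal A$ along $z$ is at most $\int_t^{t+\delta}\Lambda(\dot z)\,\rd\xi$.
Therefore
\[
\tilde u(t+\delta,z)-\tilde u(q)\ge\langle p,z(t+\delta)-x(t)\rangle-\delta(\tilde h+\eps)+\int_t^{t+\delta}\Lambda(\dot z)\,\rd\xi .
\]
Together with \eqref{expansion}, this yields $\partial_t\psi(q)+\tilde h\ge-2\eps$.
\end{proof}

For comparison, compactness is needed for only one of the two functionals.

\begin{proposition}\label{p_comp}
Let $\alpha\ge0$, and suppose that
\begin{equation}\label{structure}
\limsup_{k\to\infty}\bigl(H_1(t_k,x_k,s_k)-H_2(t_k,y_k,s_k)\bigr)\le\alpha
\end{equation}
whenever $(t_k,x_k)$ converges in $X$ and $(1+|s_k|)\|x_k-y_k\|_{t_k}\to0$.
Let $u$ be a subsolution for $H_1$ and $v$ a supersolution for $H_2$, with $u(T,\cdot)\le v(T,\cdot)+a$ for some $a\in\R$.
Assume one of the following:
\begin{itemize}
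\item[\rm(a)] the set $\{u>-\infty\}$ is relatively compact;
\item[\rm(b)] the sets $\{u\ge c\}$, $c\in\R$, are compact, and $v$ is bounded below.
\end{itemize}
Then $u\le v+a+\alpha T$.
\end{proposition}

Under $(A.2)$, condition \eqref{structure} holds for $H_1=H_2=H$ with $\alpha=0$, because the stopped paths involved form a relatively compact set.

\begin{proof}
In both cases $u$ is bounded above, and $v$ is bounded below at distance at most $\rho$ from $\{u>-\infty\}$, for some $\rho>0$.
If the claim fails, then $u-v-\alpha'(T-t)>a$ at some point, for some $\alpha'>\alpha$.
For $k>0$, put
\begin{equation}\label{Phi}
\Phi_k(t,x,y):=u(t,x)-v(t,y)-kV(t,x-y)-\alpha'(T-t)
\end{equation}
on $\{\|x-y\|_t\le\rho\}$.
The suprema $M_k$ are finite and decrease to a limit $M_\infty>a$.
There is a compact $Z\subset X$, independent of $k$, such that $\Phi_k(t,x,y)>a$ implies $(t,x)\in Z$.

For $k\in\mathbb N$, choose $\eps_k\le1/k$ so that $|H_1(t,x,s)-H_1(t,x,s')|\le1/k$ whenever $(t,x)\in Z$, $s,s'\in B(4k\rho+1)$, and $|s-s'|\le2\eps_k$.
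Lemma \ref{l_var} in dimension $2n$ gives $g_k$ and a maximum point $(t_k,x_k,y_k)$ of $\Phi_k+g_k$, at which $\Phi_k\ge M_k-\eps_k$.
Evaluating $\Phi_{k/2}$ there gives
\begin{equation}\label{small}
k\|x_k-y_k\|_{t_k}^2\le2(M_{k/2}-M_k+\eps_k)\to0 .
\end{equation}
Along a subsequence, $(t_k,x_k)$ and $(t_k,y_k)$ converge to one point of $Z$.
By semicontinuity, $u-v-\alpha'(T-t)\ge M_\infty>a$ at this point, so its time is less than $T$.

For large $k$, apply Proposition \ref{p_sum} to $u$ and $-v$.
With $Q_k:=Q(t_k,x_k-y_k)$ and $s_k:=kQ_k+\nabla_yg_k$, we obtain
\begin{align*}
\alpha'-\eps_k&\le H_1(t_k,x_k,kQ_k-\nabla_xg_k)-H_2(t_k,y_k,s_k)\\
&\le H_1(t_k,x_k,s_k)-H_2(t_k,y_k,s_k)+1/k .
\end{align*}
Since $|s_k|\le4k\|x_k-y_k\|_{t_k}+1$, this contradicts \eqref{structure} in view of \eqref{small}.
\end{proof}

\section{Proofs}
\label{s_proofs}

We begin with a version of Perron's method \cite{Ishii87} that applies both to the whole space $X_C=X$ and to compact sets.
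For admissible $D$, sub- and supersolutions on $X_D$ are understood as in Definition \ref{def_D}.

\begin{lemma}\label{l_Perron}
Let $H$ be tame, and let $D$ be either $C$ or an admissible set satisfying \eqref{tangent}.
Let $\sigma\colon D\to\R$ be continuous.
Let $\mathcal K$ be the class of all real-valued functionals on $X_D$, or the class of all bounded ones.
Assume the following.
\begin{itemize}
\item[\rm(a)] We have $u\le v$ for every subsolution $u\in\mathcal K$ and supersolution $v\in\mathcal K$ with $u(T,\cdot)\le\sigma\le v(T,\cdot)$.
\item[\rm(b)] There is a continuous non-negative supersolution $v_0\in\mathcal K$ such that $-v_0$ is a subsolution and $v_0(T,\cdot)\ge|\sigma|$.
\end{itemize}
Then $\mathcal K$ contains a solution on $X_D$ satisfying \eqref{BC}.
Condition {\rm(b)} holds if $\sigma$ is bounded on $D$ and $H(\cdot,\cdot,0)$ is bounded on $X_D$.
\end{lemma}

\begin{proof}
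Balls and envelopes are taken in $X_D$.

\textit{Step 1.}
Let $\chi,\psi$ be $ci$-smooth, and let $\chi-\psi$ have a local maximum on $X_D$ at $q=(t,x)$, $t<T$.
We claim that
\begin{equation}\label{consistency}
\mathcal F[\chi](q)\le\mathcal F[\psi](q).
\end{equation}
If $D=C$, extensions with all constant velocities give $\nabla\chi=\nabla\psi$ and $\partial_t\chi\le\partial_t\psi$ at $q$.
If $D$ is admissible, \eqref{chain} gives
\[
\delta\,\partial_t(\chi-\psi)(q)+\langle\nabla(\chi-\psi)(q),z(t+\delta)-x(t)\rangle\le o(\delta)
\]
uniformly in $z\in D(t,x)$, and \eqref{consistency} follows from \eqref{tangent}.
So classical sub- and supersolutions pass the viscosity tests on $X_D$.
In particular, in the bounded case, $v_0:=\sup|\sigma|+(T-t)\sup|H(\cdot,\cdot,0)|$ satisfies (b).

\textit{Step 2.}
Let $\mathcal S$ be the set of subsolutions $u\in\mathcal K$ with $u(T,\cdot)\le\sigma$, and put $w:=\sup_{u\in\mathcal S}u$.
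Then $|w|\le v_0$.
We use the following gluing.
Let $u\in\mathcal S$, and let $\chi$ be $ci$-smooth and bounded on a ball $U=U(q,\rho)$.
Suppose that $\mathcal F[\chi]\ge0$ on $U\cap\{t<T\}$, that $\chi\le\sigma$ on $U\cap\{t=T\}$, and that $\chi\le u$ on $U\setminus U(q,\rho/2)$.
By Step 1, the functional equal to $\max\{u,\chi\}$ on $U$ and to $u$ elsewhere belongs to $\mathcal S$.

\textit{Step 3.}
Fix $x_0\in D$ and $\eps>0$.
Choose $N>0$ and a ball $U$ of radius $\rho$ about $(T,x_0)$ such that $v_0\le N$ on $U$, $|\sigma-\sigma(x_0)|\le\eps$ on $U\cap\{t=T\}$, and $H$ is bounded on each $U\times B(R)$.
Let $b$ be the bump of radius $\rho/2$ at $(T,x_0)$.
For large $M$, the functional
\[
\chi:=\sigma(x_0)-\eps-2N(1-b)-M(T-t)
\]
can be glued to $-v_0$.
Hence $w_*(T,x_0)\ge\sigma(x_0)-\eps$.
By symmetry, there is a continuous supersolution $v\in\mathcal K$ with $v(T,\cdot)\ge\sigma$ and $v(T,x_0)\le\sigma(x_0)+\eps$, and $w\le v$ by (a).
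Thus $w^*(T,\cdot)=w_*(T,\cdot)=\sigma$.
By Lemma \ref{l_basic}(i), $w=w^*\in\mathcal S$.

\textit{Step 4.}
Suppose that $w_*-\psi$ has a local minimum, equal to zero, at a point $q$ with $t<T$ and $\mathcal F[\psi](q)>0$.
On a small ball about $q$ contained in $\{t<T\}$, we have $\psi\le w$ and $\mathcal F[\psi-\gamma_q]>0$.
For small $\eps>0$, the functional $\psi-\gamma_q+\eps$ can be glued to $w$.
Then $w\ge\psi-\gamma_q+\eps$ near $q$, which contradicts $w_*(q)=\psi(q)$.
So $w_*$ is a supersolution.
By (a), $w\le w_*$, and $w$ is the required solution.
\end{proof}

The next lemma gives the inequalities that define minimax solutions, with the paths confined to $D$; compare \cite{Luk07}.

\begin{lemma}\label{l_minimax}
Let $H$ be tame, let $D$ be admissible, and let $\varphi$ be a $D$-solution.
For $x\in D$, $0\le t<\tau\le T$, and $s\in\R^n$, put
\[
J(z):=\varphi(\tau,z)-\langle s,z(\tau)-x(t)\rangle+\int_t^\tau H(\xi,z,s)\,\rd\xi .
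\]
Then $\min_{D(t,x)}J\le\varphi(t,x)\le\max_{D(t,x)}J$.
\end{lemma}

\begin{proof}
Extend $\varphi$ by $-\infty$.
Apply Lemma \ref{l_MP} on the time interval $[t,\tau]$, with $O=Y$ and
\[
\psi(t',z):=\langle s,z(t')-x(t)\rangle-\int_t^{t'}\Bigl(H(\xi,z,s)+\frac1k\Bigr)\rd\xi+k\|z-x\|_t .
\]
The last term has zero derivatives for $t'>t$, and $H$ is uniformly continuous on $X_D\times B(|s|+1)$, so the lemma applies.
It gives $\varphi(t,x)\le\max_{z\in D}(J(z)-k\|z-x\|_t)+T/k$.
Let $k\to\infty$ and use compactness of $D$.
The other inequality follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_local}]
The values of $H$ outside $D$ play no role.
We therefore replace $H$ by
\[
\min_{y\in D}\bigl(H(t,y,s)+L(1+|s|)\|x-y\|_t\bigr),
\]
which agrees with $H$ on $D$ and satisfies $(A.1)$ and $(A.2)$.
Proposition \ref{p_comp} gives comparison for semicontinuous $D$-sub- and $D$-supersolutions.
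So (ii) implies (i) by Lemma \ref{l_Perron}.

Assume (i).
Fix $x\in D$, $s,r\in\R^n$, and $t<\tau=t+\delta<T$.
We first construct a $D$-solution $\varphi$ with
\begin{equation}\label{prescribed}
\varphi(\tau,z)=\langle r,z(\tau)\rangle\qquad\forall z\in D .
\end{equation}
Let $\varphi^0$ be the $D$-solution with zero boundary value.
Let $\varphi$ be the $D$-solution with boundary value $g(z):=\langle r,z(\tau)\rangle-\varphi^0(\tau,z)$.
Extend $g$ continuously to $C$.
The functional $g(z(\cdot\wedge\tau))$ equals $g$ on $D$ and is $ci$-smooth with zero derivatives at times $t'>\tau$.
Hence, for $\eps>0$, the functional equal to $\varphi^0+g-\eps/(t'-\tau)$ on $X_D\cap\{t'>\tau\}$ and to $-\infty$ elsewhere is a subsolution.
By Proposition \ref{p_comp}, it does not exceed $\varphi$.
By symmetry and continuity, $\varphi=\varphi^0+g$ for $t'\ge\tau$, which proves \eqref{prescribed}.

Now use the upper bound of Lemma \ref{l_minimax} with the vector $r$, and the lower bound with the vector $s$:
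\begin{align*}
\varphi(t,x)-\langle r,x(t)\rangle&\le\delta H(t,x,r)+o(\delta),\\
\varphi(t,x)-\langle r,x(t)\rangle&\ge\delta H(t,x,s)-\max_{z\in D(t,x)}\langle s-r,z(t+\delta)-x(t)\rangle-o(\delta).
\end{align*}
The remainders depend only on the continuity of $H$ and on $L_D$, not on $\varphi$.
This proves \eqref{tangent}.
Its right-hand side is at most $L_D|s-r|$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_family}]
Let $u_p$ equal $\varphi$ on $X_{D_p}$ and $-\infty$ elsewhere.
By density and continuity, $(\sup_pu_p)^*=\varphi$.
So $\varphi$ is a viscosity solution by Lemma \ref{l_basic}(i) and symmetry.
Let $\varphi'$ be any viscosity solution of the same problem.
Proposition \ref{p_comp}(a) gives $u_p\le\varphi'$ for every $p$.
Hence $\varphi\le\varphi'$ by continuity, and the reverse inequality follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
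Let $u$ and $v$ be as in the statement.

\textit{Step 1: comparison in case} (i).
Fix $q_0\in X$ and $\eps>0$, and take $K$ from $(A.3)_\infty$.
Choose a Young function of linear growth with $\Theta(r)\ge(K|r|-\eps)_+$.
Then \eqref{majorant} holds with $\widetilde H=H+2\eps$.
By Proposition \ref{p_action}, $u-\mathcal A$ is a subsolution for $\widetilde H$ that is finite only on a relatively compact set.
Proposition \ref{p_comp}(a) gives $u(q_0)\le v(q_0)+2\eps T$.
Let $\eps\to0$.

\textit{Step 2: comparison in case} (ii).
Suppose that $u-v-\alpha'(T-t)>0$ at some point, for some $\alpha'>0$.
Define $\Phi_k$ by \eqref{Phi} for all $(t,x,y)$.
The suprema $M_k$ decrease to a limit $M_\infty>0$.
Put $c:=\sup|u|+\sup|v|$.
Where $\Phi_k>0$, we have $|kQ(t,x-y)|\le4\sqrt{ck}$.

For large $k\in\mathbb N$, take $K$ from $(A.3)_R$ with $R=4\sqrt{ck}+1$ and $\eps=1/k$.
The functional $W:=\log(1+V)$ satisfies $\partial_tW=0$ and $\varkappa|\nabla W|\le8$.
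Choose $\beta>0$ such that
\[
\sup\bigl(\Phi_k(t,x,y)-\beta W(t,x)\bigr)>M_k-1/k,\qquad16\beta(1+K)\le1/k .
\]
On the set $\{\Phi_k-\beta W>0\}$, the functional $\varkappa(t,x)$ is bounded.
Apply Lemma \ref{l_var} to $\Phi_k-\beta W$ with a sufficiently small parameter.
We obtain $g_k$ and a maximum point $(t_k,x_k,y_k)$ at which $\Phi_k\ge M_k-2/k$, $|\partial_tg_k|+|\nabla g_k|\le1/k$, and the vectors
\[
s_k':=kQ(t_k,x_k-y_k)+\beta\nabla W(t_k,x_k)-\nabla_xg_k,\qquad s_k:=kQ(t_k,x_k-y_k)+\nabla_yg_k
\]
lie in $B(R)$ and satisfy $K\varkappa(t_k,x_k)|s_k'-s_k|\le1/k$.

As in \eqref{small}, $k\|x_k-y_k\|_{t_k}^2\to0$.
If $t_k=T$, then $M_k-2/k\le\sigma(x_k)-\sigma(y_k)$.
For large $k$ this is impossible, by uniform continuity of $\sigma$.
Hence Proposition \ref{p_sum} gives
\[
\alpha'-1/k\le H(t_k,x_k,s_k')-H(t_k,y_k,s_k)\le2/k+L(1+|s_k|)\|x_k-y_k\|_{t_k}\to0,
\]
a contradiction.

\textit{Step 3: comparison in case} (iii).
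By symmetry, assume that $H$ satisfies $(A.4)$.
Fix $q_0\in X$ and $\eps\in(0,1]$, and put $\mu:=1+\eps$ and $\eps':=\eps/(2^{m+1}c)$.
The functional $\mu u$ is a subsolution for $H_\mu(t,x,s):=\mu H(t,x,s/\mu)$.
By $(A.4)$, the derivative of $\lambda H(t,x,s/\lambda)$ in $\lambda\in[1,2]$ is at most $c-|s|^m/(2^mc)$.
Thus
\[
H_\mu(t,x,s)\le H(t,x,s)+c\eps-2\eps'|s|^m .
\]
The bound on $\nabla_sH$ and Young's inequality give
\[
H_\mu(t,x,s+r)\le H_\mu(t,x,s)+\eps'|s|^m+c\varkappa(t,x)|r|+C_\eps|r|^m .
\]
Choose a Young function $\Theta(r)\ge(c|r|+C_\eps|r|^m-\eps)_+$.
Then $H_\mu$ satisfies \eqref{majorant} with
\[
\widetilde H(t,x,s):=H(t,x,s)+(c+1)\eps-\eps'|s|^m .
\]
By equicontinuity, the sequences in \eqref{structure} satisfy
\[
|H(t_k,x_k,s_k)-H(t_k,y_k,s_k)|\le o(1)(1+|s_k|^m).
\]
So \eqref{structure} holds for $H_1=\widetilde H$ and $H_2=H$ with $\alpha=(c+1)\eps$.
Propositions \ref{p_action} and \ref{p_comp}(b), applied to $\mu u-\mathcal A$ and $v$, yield
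\[
\mu u(q_0)\le v(q_0)+\eps\sup|u|+(c+1)\eps T .
\]
Let $\eps\to0$.

\textit{Step 4: existence.}
Uniqueness follows from comparison.
In cases (ii) and (iii), existence follows directly from Lemma \ref{l_Perron}.
In case (i), it remains to construct $v_0$.
Take $K$ from $(A.3)_\infty$ with $\eps=1$.
For a measurable $a\colon[0,T]\to B(1)$, let $z$ be the extension of $(t,x)$ with $\dot z(\xi)=K\varkappa(\xi,z)a(\xi)$, and put
\[
v_0(t,x):=\sup_a\Bigl(|\sigma(z)|+\int_t^T\bigl(1+|H(\xi,z,0)|\bigr)\rd\xi\Bigr).
\]
By Gronwall's inequality, these paths form a relatively compact set and depend continuously on $(t,x)$, uniformly in $a$.
So $v_0$ is finite and continuous.
For constant $a$, concatenation of controls gives
\[
v_0(t,x)\ge v_0(t+\delta,z)+\int_t^{t+\delta}\bigl(1+|H(\xi,z,0)|\bigr)\rd\xi .
\]
Hence, at a local minimum of $v_0-\psi$ with $t<T$,
\[
\partial_t\psi+K\varkappa(t,x)|\nabla\psi|+1+|H(t,x,0)|\le0 .
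\]
Since $|H(t,x,s)|\le|H(t,x,0)|+1+K\varkappa(t,x)|s|$, the functional $v_0$ is a supersolution and $-v_0$ is a subsolution.
\end{proof}

The remaining counterexamples use classical solutions with a prescribed gradient.

\begin{lemma}\label{l_integral}
Let $\nu\colon X\to\R$ be continuous and non-decreasing in $t$ along every path.
Let $A$ be a locally Lipschitz $\R^n$-valued function on an interval containing the range of $\nu$.
Then the Riemann--Stieltjes integral
\[
I_A(t,x):=\int_0^t\bigl\langle A(\nu(\xi,x)),\rd x(\xi)\bigr\rangle
\]
is $ci$-smooth, with $\partial_tI_A=0$ and $\nabla I_A=A(\nu)$.
\end{lemma}

\begin{proof}
The function $A(\nu(\cdot,x))$ is continuous and has bounded variation.
So the integral exists, and
\begin{equation}\label{parts}
I_A(t,x)=\bigl\langle A(\nu(\xi,x)),x(\xi)\bigr\rangle\Big|_{\xi=0}^{\xi=t}-\int_0^t\bigl\langle x(\xi),\rd A(\nu(\xi,x))\bigr\rangle .
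\end{equation}
If $x_k\to x$ in $C$, then $A(\nu(\cdot,x_k))\to A(\nu(\cdot,x))$ uniformly, with uniformly bounded variations.
Hence $I_A$ is continuous by \eqref{parts}.
Along a Lipschitz extension $z$, its increment is $\int_t^{t+\delta}\langle A(\nu(\xi,z)),\dot z(\xi)\rangle\,\rd\xi$, which gives the derivatives.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_sharp}]
A continuous $H(s)$ satisfies $(A.3)_R$ for finite $R$, and a uniformly continuous one satisfies $(A.3)_\infty$.
So (i) and the first part of (ii) follow from Theorem \ref{th_main}.

\textit{Step 1: the second part of} (ii).
Let $H$ not be uniformly continuous.
Then there is $\eta>0$ such that, for any $\eps>0$, we can choose $p_k,r_k\in\R^n$ with
\[
H(p_k+r_k)-H(p_k)\ge\eta,\qquad|r_k|\le\eps2^{-k},\qquad k=0,1,\dots
\]
Given $\ell_k\in(0,1)$, define continuous $P,S\colon[0,\infty)\to\R^n$ to be $p_k,r_k$ on $[k,k+1-\ell_k]$ and affine on $[k+1-\ell_k,k+1]$.
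For $\eps$ small enough, independently of the $\ell_k$,
\begin{equation}\label{noise}
2\sup_{\lambda\ge0}\lambda|S(\lambda)|+\int_0^\infty\lambda|S'(\lambda)|\,\rd\lambda\le\eta T/4 .
\end{equation}
Put $f:=H(P+S)-H(P)$.
Then $f\ge\eta$ outside the intervals $[k+1-\ell_k,k+1]$.
On the $k$-th of them, $|f|$ has a bound independent of $\ell_k$.
So we can choose the $\ell_k$ with $\int_0^\infty(\eta-f)_+\,\rd\lambda\le\eta T/4$.

Let $\nu(t,x):=t+\|x\|_t$.
By Lemma \ref{l_integral}, for $A=P$ and $A=P+S$ the functional
\[
\varphi_A(t,x):=I_A(t,x)-\int_0^tH\bigl(A(\nu(\xi,x))\bigr)\,\rd\xi
\]
is a classical solution that vanishes at $t=0$.
Since $|x(\xi)|\le\nu(\xi,x)$, formulas \eqref{parts} and \eqref{noise} give $|I_S|\le\eta T/4$.
Since $\nu(\xi',x)-\nu(\xi,x)\ge\xi'-\xi$ for $\xi'\ge\xi$, we also have
\[
\int_0^Tf(\nu(\xi,x))\,\rd\xi\ge\eta T-\int_0^\infty(\eta-f)_+\,\rd\lambda\ge3\eta T/4 .
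\]
Hence $\varphi_{P+S}(T,\cdot)-\varphi_P(T,\cdot)\le-\eta T/2$.
Take $\varphi_1:=\varphi_{P+S}+\eta T/2$ and $\varphi_2:=\varphi_P$.

\textit{Step 2: the first part of} (iii).
For integers $k$ exceeding the Lipschitz constant of $H$, let $D_k$ be the set of $k$-Lipschitz paths on $[-h,T]$ with $|x(-h)|\le k$.
These sets are admissible, have dense union, and satisfy \eqref{tangent}.
By Proposition \ref{p_comp}(a) and symmetry, the $D_k$-solution from Theorem \ref{th_local} is the restriction of the viscosity solution from (ii).
So the latter is a $\{D_k\}$-solution.

\textit{Step 3: the rest of} (iii).
Let $H$ not be Lipschitz continuous.
Choose $p_k,s_k\in\R^n$ with $H(s_k)-H(p_k)>k|s_k-p_k|$ for $k\in\mathbb N$.
Choose a strictly increasing sequence $t_k\to T$ in $[0,T)$ such that the numbers $\delta_k:=t_{k+1}-t_k$ satisfy $\sum_k\delta_k(k|p_k|+|H(p_k)|)<\infty$.
Let $\pi_k$ be the projection onto $B(k\delta_k)$, and put
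\[
\sigma:=\sum_{k\ge1}\sigma_k,\qquad\sigma_k(x):=\bigl\langle p_k,\pi_k(x(t_{k+1})-x(t_k))\bigr\rangle .
\]
This is a uniformly convergent series of bounded Lipschitz functionals, so $\sigma$ is bounded and uniformly continuous.

Suppose that $\varphi$ is a $D$-solution with boundary value $\sigma$, and fix $k\ge L_D$.
For $j\ge k$ and $x\in D$, we have $\sigma_j(x)=\langle p_j,x(t_{j+1})-x(t_j)\rangle$.
Put
\[
w_j(x):=\varphi(t_j,x)-\sum_{i<j}\sigma_i(x)-\sum_{i\ge j}\delta_iH(p_i).
\]
Lemma \ref{l_minimax} on $[t_j,t_{j+1}]$ with $s=p_j$ gives $\max_D|w_j|\le\max_D|w_{j+1}|$.
Since $w_j\to0$ uniformly on $D$, we get $w_j=0$ for all $j\ge k$.
The lower bound of the same lemma on $[t_k,t_{k+1}]$, now with $s=s_k$, gives
\[
0\ge\delta_k\bigl(H(s_k)-H(p_k)-L_D|s_k-p_k|\bigr)>0,
\]
a contradiction.

Finally, if any $D$-solution $\varphi$ exists, Lemma \ref{l_minimax} on $[0,T]$ gives
\[
T|H(s)|\le2\max|\varphi|+TL_D|s|\qquad\forall s\in\R^n .
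\]
This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_example}]
Write $x=(x_1,x_2)$ and put
\[
\nu(t,x):=\max_{\xi\in[0,t]}x_1(\xi),\qquad
I(t,x):=\int_0^te^{\nu(\xi,x)}\,\rd x_2(\xi),\qquad
J:=e^{-\nu}\bigl(1+\nu-x_1(t)\bigr)>0 .
\]
By Lemma \ref{l_integral}, $\partial_tI=0$ and $\nabla I=(0,e^\nu)$.
So $I$ is a classical solution.

The functional $J$ is of Az\'ema--Yor type \cite{AY79}.
Along a Lipschitz extension, the increment of $\nu$ is $O(\delta)$, and it is zero for small $\delta$ if $x_1(t)<\nu$.
The partial derivative of $J$ in $\nu$ is $-e^{-\nu}(\nu-x_1(t))$, which vanishes if $x_1(t)=\nu$.
Hence $J$ is $ci$-smooth, with $\partial_tJ=0$ and $\nabla J=(-e^{-\nu},0)$.

For $\chi:=I+(T-t)^2/(4J)$, we obtain
\[
\partial_t\chi=-\frac{T-t}{2J},\qquad
\nabla\chi=\Bigl(\frac{(T-t)^2e^{-\nu}}{4J^2},\,e^\nu\Bigr),\qquad
H(\nabla\chi)=\frac{T-t}{2J}.
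\]
So $\chi$ is a classical solution too.
Since $H$ is positively homogeneous, $\arctan I$ and $\arctan\chi$ are bounded classical solutions.
They coincide exactly at the points with $t=T$.
\end{proof}

\end{document}
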